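\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\mathbb{E}_h}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}

\title{Matching Error Bounds for the Count-Min Sketch with\\ Conservative Updates under Pairwise Independent Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
The Count-Min Sketch with Conservative Updates (CMS-CU) estimates item counts in a stream using $d$ rows of $w$ counters. Ben Mazziane, Alouf and Neglia bounded the expected error of each item for i.i.d.\ requests and pairwise independent hash functions. Under the same assumptions, we prove a bound on the long-run error per request that is never larger than theirs, up to a factor depending on $d$, and that can be of order $w^{-d}$ where theirs is of order $1/w$. We also construct pairwise independent families that attain the new bound under a condition on the tail of the popularity distribution. For $d\ge4$, this determines the order of the worst-case error for every Zipf distribution and every item, except those whose popularity is within a constant factor of the error floor.

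\section{Introduction}
Network monitors, caches and text-processing systems need to know how often each item has occurred in a stream, and they can seldom afford one counter per item. The Count-Min Sketch (CMS)~\cite{cm} lets items share counters, which inflates the estimates. With conservative updates (CMS-CU)~\cite{ev,sbf}, a request increments only the smallest counters of the requested item. The error decreases, but each counter now depends on the others and the gain is hard to quantify.

Bianchi et al.~\cite{bianchi} observed that rare items are all estimated near a common \emph{error floor}, while items above the floor are counted almost exactly. They studied the floor through a fluid model. Einziger and Friedman~\cite{ef} obtained recursive estimates from a hierarchy of Bloom filters. Under ideal hashing, Fusy and Kucherov~\cite{fk1} proved that the relative error of equally popular items vanishes below the peelability threshold, and Ben Mazziane and Marfoq~\cite{bm} bounded the error for streams of distinct items. The closest work is that of Ben Mazziane, Alouf and Neglia~\cite{ban}, later extended in~\cite{ban2}. Their Theorem~1 gives a per-item bound for arbitrary popularities and needs only pairwise independence. It comes with no lower bound. It also remains of order $1/w$, like the CMS bound, for an item whose popularity is any constant multiple of $1/w$.

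In this paper, we look for the best bound that the assumptions of~\cite{ban} allow. Theorem~\ref{th:up} is an upper bound for items above the floor. It holds for every distribution and every universal hash family, and its transient term is explicit. It rests on two facts: 1)~only items in a weighted core keep incrementing the counters of a popular item, and this core can be bounded from pairwise collision probabilities alone; 2)~most of these increments are then cancelled by the popular item's own requests. Theorem~\ref{th:low} gives lower bounds, and Corollaries~\ref{cor:tight} and~\ref{cor:zipf} show when the two match. We are not aware of earlier matching per-item bounds for CMS-CU with limited independence.

Section~\ref{s:back} fixes the model and recalls the bound of~\cite{ban}. Section~\ref{s:an} proves the upper and lower bounds, and Sec.~\ref{s:zipf} evaluates them on Zipf distributions.

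\section{Background, Notation and Assumptions}\label{s:back}

\subsection{Data Stream and Sketches}
We write $[k]=\{1,\dots,k\}$. The requests $Z(1),Z(2),\dots$ belong to $I=[N]$, and $n_j(t)$ counts the requests for $j$ among the first $t$. A sketch has $d\ge2$ rows of $w\ge2$ counters, initially zero. Row $r$ has a hash function $h_r:I\to[w]$, and $c_j^r(t)$ is the value of counter $h_r(j)$ of that row. The estimate and the error are
\[
\hat n_j(t)\triangleq\min_{r\in[d]}c_j^r(t),\qquad e_j(t)\triangleq\hat n_j(t)-n_j(t)\ge0 .
\]
On a request for $j$, CMS increments all $d$ counters of $j$. CMS-CU increments only those equal to $\hat n_j$.

\subsection{Our Assumptions}
Requests are i.i.d., with popularities $p_1\ge\dots\ge p_N>0$. We put $p(U)=\sum_{j\in U}p_j$, and $p_j=0$ for $j>N$. The hash functions are drawn from one family, independently of each other and of the stream. Our upper bounds only need the family to be \emph{universal}~\cite{cw}, meaning that $\Pr(h(j)=h(k))\le1/w$ for $j\ne k$. Our lower bounds use exactly pairwise independent families, as assumed in~\cite{ban}. We write $\Eh$ for the expectation given the hash functions. The letter $C$ denotes absolute constants, whose value may change between occurrences.

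\subsection{The Existing Bound}
Theorem~1 of~\cite{ban} states that, for an unspecified constant $B_i$,
\begin{equation}\label{e:old}
\frac{\E[e_i(t)]}{t}\le\Gamma_i+\frac{B_i}{t},\qquad \Gamma_i\triangleq\frac1w\sum_{j\ne i}p_j\gamma_{i,j}.
\end{equation}
Here $\gamma_{i,j}=1$ for $j<i$ and $\gamma_{i,j}=\min(1,\mathcal A(p_i-p_j))^{d-1}$ for $j>i$, where $\mathcal A(0)=1$ and
\[
\mathcal A(x)=\min_{0\le k<w}\Big(\frac kw+\frac{\sum_{j>k}p_j}{(w-k)x}\Big).
\]

\subsection{Notation for a Fixed Item}
We fix an item $i$ throughout and partition $I$ into
\[
A\triangleq\{j\le w:p_j>p_i/8\},\qquad M\triangleq\{j\le w:p_j\le p_i/8\},\qquad T\triangleq\{j>w\}.
\]
Let $x_j\triangleq\min(1,p_j/p_i)$ for $j\ne i$, let $x_i\triangleq0$, and define
\[
\tau\triangleq\frac{p(T)}w,\quad \mu\triangleq\frac{|A|}w,\quad \kappa\triangleq\frac1w\sum_{j\le w}x_j,\quad S_k\triangleq\frac1w\sum_{j>w}x_j^k,\quad
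\Psi_i\triangleq\frac1w\sum_{j<i,\ j\le w}p_j\Big(\frac jw\Big)^{d-1}.
\]
The tail load $\tau$ plays the role of the error floor. Above the floor, the error will be governed by
\begin{equation}\label{e:phi}
\Phi_i\triangleq\frac{1-p_i}{w^d}+\Psi_i+p_i\kappa^d+p_iS_d .
\end{equation}
We have $\kappa\le1$, $\mu\le1/w+8\kappa$ and $p_i\kappa\le(1-p_i)/w$. Hence $\mu+\kappa\le10\max(1/w,\kappa)$ and
\begin{equation}\label{e:star}
p_i\kappa(\mu+\kappa)^{d-1}\le10^{d-1}\Phi_i .
\end{equation}

The \emph{$U$-load} of a counter is the total popularity of the items of $U$ mapped to it. For $U\subseteq I\setminus\{i\}$, possibly depending on the hash functions, let $\ell_r(U)$ be the $U$-load of $i$'s counter in row $r$, and let $\bar U\triangleq I\setminus(U\cup\{i\})$. Let $D_U(t)$ count the steps up to $t$ at which a request for an item of $U$ increments some counter of $i$. Let $F_r(t)$ count the increments of $c_i^r$ caused by items other than $i$. Since $c_i^r(t)\le n_i(t)+F_r(t)$, for every row $r$,
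\begin{equation}\label{e:basic}
\Eh[e_i(t)]\le\Eh[F_r(t)]\le t\,\ell_r(U)+\Eh[D_{\bar U}(t)] .
\end{equation}

\section{Theoretical Analysis of CMS-CU}\label{s:an}
We start with a bound that is common to both sketches. We then study CMS-CU for fixed hash functions, average over the hash functions, and finish with the lower bounds.

\subsection{CMS: The Least Loaded Row}
The next estimate is elementary. It uses the fact that a very popular item rarely matters, because some row avoids it. This idea appears in the CMS analyses of~\cite{cm2,aiv}.

\begin{proposition}[Upper bound on the smallest load]\label{p:cms}
For every deterministic $U\subseteq I\setminus\{i\}$,
\[
\E\big[\min_r\ell_r(U)\big]\le\frac dw\sum_{j\in U}p_j\min(1,j/w)^{d-1}.
\]
In particular, both sketches satisfy $\E[e_i(t)]/t\le d(\Psi_i+p_i\kappa+\tau)$.
\end{proposition}
\begin{proof}
The minimum is zero unless $i$ collides with an item of $U$ in every row. In that case, take the row in which the smallest colliding index is largest. If $j$ collides with $i$ in this row, then every other row has a colliding index at most $j$. Thus
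\[
\min_r\ell_r(U)\le\sum_r\sum_{j\in U}p_j\one\big(h_r(j)=h_r(i)\big)\prod_{r'\ne r}\one\big(h_{r'}(i)\in h_{r'}(U\cap[j])\big).
\]
Independence of the rows and the union bound give the first claim. For the second, use~\eqref{e:basic} with $U=I\setminus\{i\}$, together with $\sum_{i<j\le w}p_j\le wp_i\kappa$.
\end{proof}

\subsection{CMS-CU: Dynamics for Fixed Hash Functions}
Call $U\subseteq I$ \emph{dense} in a set of rows if every counter of these rows that receives an item of $U$ has $U$-load greater than $p_i/2$. A union of dense sets is dense, so there is a largest one, the \emph{core} of these rows. Let $J$ be the core of all $d$ rows. It contains $i$, and it is contained in the core of any subset of the rows.

\begin{lemma}[Items outside the core]\label{l:peel}
For all $t$, $\E[D_{I\setminus J}(t)]\le300\,d/(wp_i^2)$.
\end{lemma}
\begin{proof}
Fix the hash functions and peel $I$ as follows. At stage $l=1,2,\dots$, choose a counter $o_l$ whose remaining items form a nonempty set $R_l$ with $p(R_l)\le p_i/2$. Remove these items and give them the label $l$. No item of a dense set is ever removed, and the procedure stops at a dense set. The labelled items are therefore those of $I\setminus J$. Every item mapped to $o_l$ has a label at most $l$.

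A \emph{chain} is a subsequence of the stream made of labelled items with nondecreasing labels. Let $L_l(s)$ be the greatest length of a chain among the first $s$ requests that uses labels at most $l$. Let $L(s)$ be the greatest length of any chain among these requests. We claim that the value $o_l(s)$ of counter $o_l$ is at most $L_l(s)$. Indeed, if an item $j$ with label $k\le l$ increments $o_l$ at step $s$, then by induction on $s$,
\[
o_l(s)=\hat n_j(s-1)+1\le o_k(s-1)+1\le L_k(s-1)+1\le L_l(s).
\]
Consequently $\hat n_j(s)\le L(s)$ for all $j\notin J$.

Let $\pi_k$ be the probability that $k$ independent requests form a chain. With $y=4/(3p_i)$ we have $yp(R_l)\le2/3$, so
\[
\sum_{k\ge0}\pi_ky^k=\prod_l\big(1-yp(R_l)\big)^{-1}\le\prod_l\e^{3yp(R_l)}\le\e^{4/p_i}.
\]
Hence $\pi_k\le\e^{4/p_i}(3p_i/4)^k$. Subsequences of a chain are chains, so $(8/7)^{L(s)}$ is at most the sum of $7^{-\text{length}}$ over all chains, the empty one included. No chain contains a request for $i$. Therefore
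\[
\Eh\big[(8/7)^{L(s)-n_i(s)}\big]\le\sum_k\binom sk7^{-k}\pi_k\Big(1-\frac{p_i}8\Big)^{s-k}\le\e^{4/p_i}\Big(1-\frac{p_i}{56}\Big)^s .
\]
By Markov's inequality, the expected number of times $s\ge0$ with $L(s)\ge n_i(s)$ is at most
\[
\sum_{s\ge0}\min\big(1,\e^{4/p_i-sp_i/56}\big)\le1+\frac{56}{p_i}\Big(\frac4{p_i}+1\Big)\le\frac{300}{p_i^2}.
\]
If $j\notin J$ increments $c_i^r$ at step $s+1$, then $L(s)\ge\hat n_j(s)=c_i^r(s)\ge n_i(s)$. As $Z(s+1)$ is independent of the past,
\[
\Eh[D_{I\setminus J}(t)]\le\frac{300}{p_i^2}\sum_r\ell_r(I\setminus\{i\}).
\]
The last sum has expectation at most $d/w$.
\end{proof}

\paragraph*{Comments on Lemma~\ref{l:peel}}
The observation that $j$ stops incrementing the counters of $i$ once its estimate falls behind $n_i$ is due to~\cite{ban}. The argument there amounts to one round of peeling. Iterated peeling was brought to CMS-CU in~\cite{fk1} for equal popularities, and our lemma is a weighted version. Counting chains is the usual first-moment method for increasing subsequences.

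\medskip
The analysis in~\cite{ban} charges every increment counted by $F_r$ to the error. However, a counter that has moved ahead of $\hat n_i$ skips the next request for $i$, which cancels the increment. The next lemma quantifies this. Let $\ell_*$ be the total popularity of the items $j\ne i$ that collide with $i$ in all rows.

\begin{lemma}[Cancellation of increments]\label{l:abs}
For every $U\subseteq I\setminus\{i\}$,
\[
\Eh[e_i(t)]\le t\Big(\ell_*+\frac1{p_i}\sum_{r\ne r'}\ell_r(U)\ell_{r'}(U)\Big)+d^2\,\Eh[D_{\bar U}(t)],
\]
where the sum is over ordered pairs of distinct rows.
\end{lemma}
\begin{proof}
If $\ell_{r'}(U)>p_i$ for some $r'$, the claim follows from~\eqref{e:basic} in a row $r\ne r'$. So assume that all these loads are at most $p_i$.

Let $g_r(s)=c_i^r(s)-\hat n_i(s)\ge0$. A request for $i$ replaces $g_r$ by $(g_r-1)_+$. Any other request raises $g_r$ by at most one, and only if it increments $c_i^r$. At most $F_r(t)$ requests for $i$ therefore find $g_r>0$. By~\eqref{e:basic},
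\begin{equation}\label{e:flow}
p_i\sum_{s=1}^t\Eh\big[\one(g_r(s-1)>0)\big]\le t\,\ell_r(U)+\Eh[D_{\bar U}(t)].
\end{equation}
The error $e_i(t)$ is the number of steps $s\le t$ at which an item $j\ne i$ raises $\hat n_i$. The steps with $j\in\bar U$ number at most $D_{\bar U}(t)$. Those where $j$ collides with $i$ in all rows contribute at most $t\ell_*$ in expectation. At any other such step, $j\in U$ collides with $i$ in some row $r$ and not in some row $r'$. Then $c_i^{r'}$ is unchanged while $\hat n_i$ grows, so $g_{r'}(s-1)>0$. By~\eqref{e:flow}, the expected number of these steps is at most
\[
\sum_{r\ne r'}\frac{\ell_r(U)}{p_i}\big(t\,\ell_{r'}(U)+\Eh[D_{\bar U}(t)]\big).
\]
Adding the three contributions and using $1+d(d-1)\le d^2$ proves the claim.
\end{proof}

\subsection{CMS-CU: Load Due to the Core}
Membership in the core depends on many hash values at once, whereas universality only controls pairs. Our link between the two is a variance bound. For deterministic weights $a_j\ge0$, put $W_c=\sum_ja_j\one(h(j)=c)$ and $\bar W=\sum_ja_j/w$. Expanding the square and using universality gives
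\begin{equation}\label{e:var}
\E\sum_{c\in[w]}(W_c-\bar W)^2\le\sum_ja_j^2 .
\end{equation}
Part (a) below is a form of Bessel's inequality. Part (b) adapts the smallest-last ordering of Matula and Beck~\cite{mb}.

\begin{lemma}[Random sets of counters]\label{l:hash}
Let $H\subseteq[w]$ be a set determined by $h$, with $\E|H|\le w\eta$.

(a) The numbers $\xi_j=(\Pr(h(j)\in H)-\eta)_+$ satisfy $\sum_{j\in I}\xi_j^2\le w\eta$.

(b) There is a deterministic total order $\preceq$ on $T$ such that, for all $j\in T$,
\[
X(j)\triangleq\one(h(j)\in H)\sum_{k\preceq j}p_k\one(h(k)=h(j))\quad\text{satisfies}\quad\E[X(j)]\le2(p_j+\tau\eta).
\]
\end{lemma}
\begin{proof}
(a) Take $a_j=\xi_j$. The Cauchy--Schwarz inequality and~\eqref{e:var} give
\[
\sum_j\xi_j^2=\sum_j\xi_j\big(\Pr(h(j)\in H)-\eta\big)\le\E\sum_{c\in H}(W_c-\bar W)\le\Big(w\eta\sum_j\xi_j^2\Big)^{1/2}.
\]
(b) For a nonempty $U\subseteq T$, take $a_j=p_j\one(j\in U)$, so that $\bar W=p(U)/w\le\tau$. Since $W_c^2\le2(W_c-\bar W)^2+2\bar W^2$,
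\[
\sum_{j\in U}p_j\,\E\big[\one(h(j)\in H)W_{h(j)}\big]=\E\sum_{c\in H}W_c^2\le\sum_{j\in U}p_j\cdot2(p_j+\tau\eta).
\]
Some $j\in U$ thus has $\E[\one(h(j)\in H)W_{h(j)}]\le2(p_j+\tau\eta)$. Starting from $U=T$, place such an item last in $U$ and repeat with $U\setminus\{j\}$.
\end{proof}

We treat separately the tail items that share a counter with $A$ in every row. Their contribution to the error was noticed experimentally in~\cite{fk2}. Define
\[
Q\triangleq\{j\in T: h_r(j)\in h_r(A)\text{ for all }r\},\qquad Y\triangleq J\setminus(A\cup Q).
\]
In the next two lemmas we assume $i\le w$ and $p_i\ge8\tau$. Then $i\in A$, $p_j=p_ix_j$ on $M\cup T$, $p(M)\le wp_i\kappa$, and $S_1=\tau/p_i\le1/8$.

\begin{lemma}[Upper bound on the load of $Y$]\label{l:core}
For every row $r$, $\E[\ell_r(Y)]\le C^d(\Phi_i+p_i\mu^{d-2}S_2)$.
\end{lemma}
\begin{proof}
By symmetry it suffices to bound $\E[\ell_d(Y)]$. Put $q=d-1$ and $u=p_i/4$, and let $J'\supseteq J$ be the core of rows $1,\dots,q$. Only counters of these rows are considered below. A counter is \emph{marked} if it receives an item of $A$, \emph{crowded} if its $M$-load exceeds $u$, and \emph{plain} if it is neither.

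Let $Y_M=J'\cap M$, and let $Y_T$ consist of the items of $J'\cap T$ that have an unmarked counter. Since $i\in A$, an item of $Y$ that collides with $i$ in row $d$ belongs to $Y_M\cup Y_T$. This set is independent of $h_d$, so
\begin{equation}\label{e:dec}
\E[\ell_d(Y)]\le\frac1w\E[p(Y_M)+p(Y_T)].
\end{equation}
The density of $J'$ implies that
\begin{equation}\label{e:plain}
\text{a plain counter that receives an item of $J'$ has $Y_T$-load greater than $u$.}
\end{equation}

\emph{Step 1: reduction to $Y_T$.} At a plain counter, the $Y_M$-load is at most the $Y_T$-load, by~\eqref{e:plain}. The items of $Y_M$ that have a plain counter thus have total popularity at most $q\,p(Y_T)$. In a given row, the counter of $j\in M$ is marked with probability at most $\mu$. It is crowded only if the other items of $M$ put a load greater than $p_i/8$ on it, which has probability at most $8\kappa$ by Markov's inequality. Using~\eqref{e:star},
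\begin{equation}\label{e:mid}
\frac1w\E[p(Y_M)]\le p_i\kappa(\mu+8\kappa)^q+\frac qw\E[p(Y_T)]\le C^d\Phi_i+\frac qw\E[p(Y_T)].
\end{equation}

\emph{Step 2: a product bound.} Let $H$ be the set of counters of a row whose $T$-load exceeds $u$. Since $u-\tau\ge p_i/8$, inequality~\eqref{e:var} gives $\E|H|\le64wS_2$. Apply Lemma~\ref{l:hash}(b) with $\eta=64S_2$, and write $X_r(j)$ for the resulting variable in row $r$. Then
\begin{equation}\label{e:X}
\E[X_r(j)]/u\le8x_j+64S_2 .
\end{equation}
For $j\in T$, let $f_r(j)=\min(1,X_r(j)/u)$ if the counter of $j$ in row $r$ is plain, and $f_r(j)=1$ otherwise. This variable depends only on $h_r$.

Consider a plain counter of row $r$ that receives the items $j_1\prec\dots\prec j_m$ of $Y_T$, with $m\ge1$. Let $\sigma_l=p_{j_1}+\dots+p_{j_l}$. By~\eqref{e:plain}, $\sigma_m>u$. The counter is thus in $H$, and $X_r(j_l)\ge\sigma_l$. It follows that
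\[
\sum_{l=1}^mp_{j_l}\ln f_r(j_l)\ge\int_0^{\sigma_m}\ln\min(1,s/u)\,ds=-u\ge-\sigma_m .
\]
Summing over counters and rows gives $\sum_{j\in Y_T}p_j\ln\prod_{r\le q}f_r(j)\ge-q\,p(Y_T)$. Jensen's inequality then yields
\[
p(Y_T)\le\e^q\sum_{j\in Y_T}p_j\prod_{r\le q}f_r(j)\le\e^q\sum_{j\in T}p_j\,\one(j\text{ has an unmarked counter})\prod_{r\le q}f_r(j).
\]
The core no longer appears on the right, so we can use the independence of the rows. Let $\mu_j\le\mu$ be the probability that the counter of $j$ in row $1$ is marked, and let $a_j=\E[f_1(j)\one(\text{this counter is unmarked})]$. The factor multiplying $p_j$ in the last sum has expectation $(\mu_j+a_j)^q-\mu_j^q\le qa_j(\mu+a_j)^{q-1}$. Hence
\begin{equation}\label{e:tail}
\frac1w\E[p(Y_T)]\le C^d\,\frac{p_i}w\sum_{j\in T}x_j\big(\mu^{q-1}a_j+a_j^q\big).
\end{equation}

\emph{Step 3: moments of $a_j$.} In one row, sum $p_kp_l$ over the ordered pairs of distinct colliding items of $M$. The expectation of this sum is at most $p(M)^2/w\le wp_i^2\kappa^2$. Each crowded counter contributes at least $u(u-p_i/8)=p_i^2/32$. The expected number of crowded counters is therefore at most $32w\kappa^2$. By Lemma~\ref{l:hash}(a), the counter of $j\in T$ is crowded with probability at most $32\kappa^2+\xi_j$, where $\sum_j\xi_j^2\le32w\kappa^2$. Markov's inequality bounds the same probability by $4\kappa$, so $\xi_j\le4\kappa$. With~\eqref{e:X},
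\[
a_j\le8x_j+64S_2+32\kappa^2+\xi_j .
\]
Let $k\ge1$. The weights $x_j/w$, $j\in T$, have total $S_1\le1$, so H\"older's inequality gives $S_2^k\le S_{k+1}$. Also $\kappa^{2k}\le\kappa^{k+1}$ and $x_j\xi_j^k\le x_j^{k+1}+(4\kappa)^{k-1}\xi_j^2$. Treating the four terms in turn,
\[
\frac1w\sum_{j\in T}x_ja_j^k\le C^k(S_{k+1}+\kappa^{k+1}).
\]
We use this in~\eqref{e:tail} with $k=1$ and $k=q$:
\[
\frac1w\E[p(Y_T)]\le C^dp_i\big(\mu^{d-2}S_2+\mu^{d-2}\kappa^2+S_d+\kappa^d\big).
\]
The lemma follows from~\eqref{e:star}, \eqref{e:dec} and~\eqref{e:mid}.
\end{proof}

From now on we write $z_r\triangleq\ell_r(Q)$ and $v_r\triangleq\ell_r(A\setminus\{i\})$.

\begin{lemma}[Upper bounds on the load of $Q$]\label{l:Q}
We have $\E[z_r]\le\tau\mu^{d-1}$. If $d\ge4$ and $r\ne r'$, then
\[
\E\big[z_rz_{r'}/p_i+z_r\one(v_{r'}>0)\big]\le3p_i(\mu^d+\mu^{d-2}S_2).
\]
\end{lemma}
\begin{proof}
The first claim follows from the independence of the rows. For $j\in T$ and $k\in T\cup\{i\}$, define
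\[
V_{jk}=\Pr\big(h(j)\in h(A),\ h(k)\in h(A\setminus\{k\})\big)\le\mu,\qquad\xi_{jk}=(V_{jk}-\mu^2)_+ .
\]
Fix $k$. Let $H=h(A)$ if $h(k)\in h(A\setminus\{k\})$, and $H=\emptyset$ otherwise. Then $\E|H|\le w\mu^2$, so Lemma~\ref{l:hash}(a) gives $\sum_j\xi_{jk}^2\le w\mu^2$. On $T\times T$ the array $\xi_{jk}$ is symmetric. Using $2p_jp_k\le p_j^2+p_k^2$, we get $\sum_{j,k\in T}p_jp_k\xi_{jk}^2\le w^2\mu^2p_i^2S_2$. Therefore
\[
\E[z_rz_{r'}]\le\frac1{w^2}\sum_{j,k\in T}p_jp_kV_{jk}^{d-2}\le\frac{2\mu^{d-4}}{w^2}\sum_{j,k\in T}p_jp_k(\mu^4+\xi_{jk}^2)\le2\tau^2\mu^d+2p_i^2\mu^{d-2}S_2 .
\]
Similarly, by the Cauchy--Schwarz inequality,
\[
\E[z_r\one(v_{r'}>0)]\le\frac{\mu^{d-2}}w\sum_{j\in T}p_j(\mu^2+\xi_{ji})\le\tau\mu^d+p_i\mu^{d-1}\sqrt{S_2}.
\]
We conclude with $\tau\le p_i/8$ and $2\mu\sqrt{S_2}\le\mu^2+S_2$.
\end{proof}

\subsection{CMS-CU: Upper Bound on the Expected Estimation Error}
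The preceding lemmas combine into our main result.

\begin{theorem}[Upper bound on the expected error]\label{th:up}
Let the hash family be universal and let $p_i\ge8\tau$. For all $t\ge1$, CMS-CU satisfies
\[
\frac{\E[e_i(t)]}t\le C^d(\Phi_i+\Delta_i)+\frac{300\,d^3}{wp_i^2\,t},\qquad
\Delta_i\triangleq\begin{cases}\tau\mu^{d-1},&d\le3,\\ \min\big(\tau\mu^{d-1},\,p_i\mu^{d-2}S_2\big),&d\ge4,\end{cases}
\]
where $\Phi_i$ is given in~\eqref{e:phi}.
\end{theorem}
\begin{proof}
If $i>w$, then $\kappa=1$ and Proposition~\ref{p:cms} gives the bound $2d\Phi_i$. So let $i\le w$. Put $U=(A\setminus\{i\})\cup Q$, $y=\sum_r\ell_r(Y)$ and $D=\Eh[D_{I\setminus J}(t)]$. Then $\ell_r(U)=v_r+z_r$. Since $\bar U\subseteq Y\cup(I\setminus J)$, we have $\Eh[D_{\bar U}(t)]\le ty+D$. Proposition~\ref{p:cms} and~\eqref{e:star} give
\begin{equation}\label{e:v}
\E\big[\min_rv_r\big]\le d(\Psi_i+p_i\kappa\mu^{d-1})\le C^d\Phi_i .
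\end{equation}
Let row $r_0$ minimize $v_r$. By~\eqref{e:basic},
\begin{equation}\label{e:lin}
\Eh[e_i(t)]\le t\big(\min_rv_r+z_{r_0}+y\big)+D .
\end{equation}
Bound $z_{r_0}$ by $\sum_rz_r$ and take expectations, using~\eqref{e:v} and Lemmas~\ref{l:peel}, \ref{l:core} and~\ref{l:Q}. From $\mu^{d-2}x_j\le\mu^{d-1}+x_j^{d-1}$ we get $p_i\mu^{d-2}S_2\le\tau\mu^{d-1}+p_iS_d$. This proves the bound with $\tau\mu^{d-1}$ in place of $\Delta_i$, for all $d$.

Now let $d\ge4$. If $A=\{i\}$, then $\tau\mu^{d-1}\le(1-p_i)w^{-d}\le\Phi_i$ and we are done. Otherwise $\mu\le2(|A|-1)/w\le16\kappa$, so $p_i\mu^d\le16^d\Phi_i$. When all the $v_r$ vanish we apply Lemma~\ref{l:abs}. When they do not, $v_{r'}>0$ for some $r'\ne r_0$, and we apply~\eqref{e:lin}. In both cases,
\[
\Eh[e_i(t)]\le t\Big(\min_rv_r+\ell_*+d^2y+\sum_{r\ne r'}\Big[\frac{z_rz_{r'}}{p_i}+z_r\one(v_{r'}>0)\Big]\Big)+d^2D .
\]
We have $\E[\ell_*]\le(1-p_i)w^{-d}$. Inequality~\eqref{e:v} and the same three lemmas now give the bound with $p_i\mu^{d-2}S_2$ in place of $\Delta_i$.
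\end{proof}

We first check that the leading term is at most $C^d\Gamma_i$. Let $i\le w$ and $\bar x=\min\big(1,\frac1w\sum_{j\in I}\min(1,p_j/p_i)\big)$. For $0\le x\le p_i$ we have $\mathcal A(x)\ge\bar x$, so $\gamma_{i,j}\ge\bar x^{d-1}$. Each of $1/w$, $\kappa$, $\mu/8$ and $x_j$ for $j>w$ is at most $\bar x$. Also $\Psi_i\le\Gamma_i$. Hence $\Phi_i\le4\Gamma_i$ and $\Delta_i\le8^{d-1}\Gamma_i$. For $i>w$ the same inequalities hold, because $\bar x=1$ and $\Gamma_i\ge p_i$.

The gain can be as large as a factor of order $w^{d-1}$. Fix $d$, and take $w\ge32$, $N\ge w^2$, $p_1=16/w$, and equal popularities for the other items. For $i=1$ we have $\bar x=1/16$, so $\Gamma_1\ge16^{1-d}/(2w)$. On the other hand, $\tau\le1/w$, $\mu=1/w$ and all $x_j\le1/w$, so $\Phi_1+\Delta_1\le4w^{-d}$. Thus~\eqref{e:old} gives the order $1/w$ of the CMS bound, whereas the long-run error per request is $O(w^{-d})$.

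\subsection{CMS-CU: Lower Bound on the Expected Estimation Error}
We need to know that a heavily loaded set of counters does grow quickly. The proof uses the exponential potential familiar from load balancing.

\begin{lemma}[Growth of loaded counters]\label{l:grow}
Fix the hash functions and $U\subseteq I$. Let $O$ be the set of counters that receive an item of $U$. Suppose that $O$ contains the $d$ counters of $i$, and that each counter in $O$ has $U$-load at least $\lambda$. Then $\liminf_t\Eh[e_i(t)]/t\ge\lambda/d-p_i$.
\end{lemma}
\begin{proof}
For $\epsilon>0$, let $\varphi(t)=\sum_{o\in O}\e^{-\epsilon o(t)}$, where $o(t)$ is the value of counter $o$. No request increases $\varphi$. A request for $j\in U$ increments a smallest counter of $j$, so it lowers $\varphi$ by at least $\frac{1-\e^{-\epsilon}}d\sum_r\e^{-\epsilon c_j^r}$. Averaging over the request and iterating,
\[
\Eh[\varphi(t)]\le|O|\exp\big(-(1-\e^{-\epsilon})\lambda t/d\big).
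\]
Since $\e^{-\epsilon\hat n_i(t)}\le\varphi(t)$, Jensen's inequality gives $\epsilon\,\Eh[\hat n_i(t)]\ge(1-\e^{-\epsilon})\lambda t/d-\ln|O|$. Divide by $\epsilon t$, let $t\to\infty$, and then let $\epsilon\to0$.
\end{proof}

The families below mix a harmful hash function with more balanced ones, in proportions that restore pairwise independence. This general method was used for other hashing problems in~\cite{pt,ks}.

\begin{theorem}[Lower bound on the expected error]\label{th:low}
For every distribution and every item $i$, there is a pairwise independent family for which CMS-CU satisfies
\[
\liminf_{t\to\infty}\frac{\E[e_i(t)]}t\ge(Cd)^{-d}\times\begin{cases}\Phi_i,&\text{if }p_i\ge8\tau,\\ \Psi_i+\tau,&\text{if }p_i\le\tau/(2d).\end{cases}
\]
\end{theorem}
\begin{proof}
It suffices to build random maps under which any two items collide with probability exactly $1/w$. Composing such a map with a uniform permutation of $[w]$ makes it pairwise independent and leaves the error unchanged. We describe three families, and let $\mathcal L$ be the largest of the three lower limits.

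\emph{Family 1: fully random functions.} Each request for an item that collides with $i$ in all rows increases $e_i$. Hence
\begin{equation}\label{e:l1}
(1-p_i)w^{-d}\le\mathcal L .
\end{equation}
Let $m=\min(i-1,w)\le w\kappa$. Put $\delta_j=p_j-p_i$ for $j\le m$, and $\delta_{m+1}=0$. Let $j^*$ be the least $j\le m$ such that $h_r(i)\in h_r([j])$ in all rows, with $j^*=m+1$ if there is none. A counter is at least the count of any item mapped to it, so the law of large numbers gives $\liminf_t\Eh[e_i(t)]/t\ge\delta_{j^*}$. For $j\le m$, we have $\Pr(j^*\le j)=(1-(1-1/w)^j)^d\ge(j/2w)^d$. Summation by parts gives
\[
\mathcal L\ge\sum_{j\le m}(\delta_j-\delta_{j+1})\Big(\frac j{2w}\Big)^d\ge(2w)^{-d}\sum_{j\le m}\delta_jj^{d-1}.
\]
As $\sum_{j\le m}j^{d-1}\le(w\kappa)^d$, it follows that
\begin{equation}\label{e:l2}
\Psi_i\le2^d\mathcal L+p_i\kappa^d .
\end{equation}

\emph{Family 2: compressed groups.} Set $h(i)=1$. Cut $I\setminus\{i\}$, in order, into groups $G_1,G_2,\dots$ of $b=\lfloor w/2\rfloor$ items, the last possibly smaller. Let $K_l=\sum_{j\in G_l}x_j$ and $k_l=\lfloor K_l/(3d)\rfloor\le b$. The groups are hashed independently. If $k_l=0$, hash $G_l$ fully at random. Otherwise cut $G_l$, in order, into layers of $k_l$ items, the last possibly smaller, and proceed as follows.
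\begin{itemize}
\item With probability $k_l/w$, \emph{compress} $G_l$: map its layers into $[k_l]$ by independent uniform injections.
\item With probability $1/w$, map each layer to a single counter, choosing these counters by a uniform injection from the layers into $[w]\setminus[k_l]$.
\item Otherwise, map $G_l$ into $[w]\setminus[k_l]$ by a uniform injection.
\end{itemize}
The injections exist because $w-k_l\ge b$. Two items of one layer collide only in the second case, hence with probability $1/w$. Items of different layers collide only in the first case, with probability $(k_l/w)/k_l=1/w$. Every $h(j)$ with $j\ne i$ is uniform on $[w]$, so all other pairs also collide with probability $1/w$.

When $G_l$ is compressed, each counter in $[k_l]$ receives one item from each full layer. The value $x_j$ of this item is at least $1/k_l$ times the sum of the values in the next layer. The values in the first layer sum to at most $k_l$. The $G_l$-load of the counter is therefore at least $p_i(K_l/k_l-1)\ge2dp_i$. If some group is compressed in all rows, Lemma~\ref{l:grow} gives $\liminf_t\Eh[e_i(t)]/t\ge p_i$. With $P=\sum_l(k_l/w)^d$, we obtain
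\begin{equation}\label{e:l3}
\mathcal L\ge p_i(1-\e^{-P})\ge\tfrac12p_i\min(1,P).
\end{equation}
Since $w\le3b$, we have $\kappa\le3K_1/w$. No item of $T$ lies in $G_1$, and $x_j\le K_l/b\le3K_l/w$ for $j\in G_{l+1}$. Thus $\kappa^d+S_d\le2\cdot3^d\sum_l(K_l/w)^d$. Moreover, $K_l^d\le(6dk_l)^d$ if $k_l\ge1$, and $K_l^d\le(3d)^{d-1}K_l$ if $k_l=0$. As $p_i\sum_lK_l\le1-p_i$,
\[
p_i(\kappa^d+S_d)\le2(18d)^d\big(p_iP+(1-p_i)w^{-d}\big).
\]
If $p_i\ge8\tau$, we also have $\kappa^d+S_d\le2$, so $P$ may be replaced here by $\min(1,P)$. Together with \eqref{e:l1}--\eqref{e:l3}, this proves $\Phi_i\le(Cd)^d\mathcal L$.

\emph{Family 3: balanced layers.} Cut $I$, in order, into layers of $w$ items, the last possibly smaller. With probability $1-1/w$, map the layers into $[w]$ by independent uniform injections. Otherwise, map each layer to a single independent uniform counter. All collision probabilities equal $1/w$. With probability at least $2^{-d}$, all rows use injections. Comparing each layer with the next, as above, every counter then has $I$-load at least $\tau$. If $p_i\le\tau/(2d)$, Lemma~\ref{l:grow} gives $\mathcal L\ge2^{-d}\tau/(2d)$. The second claim follows from~\eqref{e:l2}, since $p_i\kappa^d\le\tau$.
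\end{proof}

\subsection{CMS-CU: When the Bounds Match}
Let $\mathcal E_i$ be the supremum of $\limsup_t\E[e_i(t)]/t$ over all pairwise independent families. No bound of the form~\eqref{e:old} that is valid under the assumptions of~\cite{ban} can have a leading term below $\mathcal E_i$.

\begin{corollary}[Worst-case error]\label{cor:tight}
Let $\lambda\ge1$. The constants in $\Theta$ below depend only on $d$ and $\lambda$. If $p_i\le\tau/(2d)$, then $\mathcal E_i=\Theta(\Psi_i+\tau)$. If $p_i\ge8\tau$, then $\mathcal E_i=\Theta(\Phi_i)$ under any one of the following conditions:

(a) $\tau\le\lambda p_w$, which holds for every distribution on at most $\lambda w$ items;

(b) $d\ge4$ and $\sum_{j>w}p_j^2\le\lambda wp_w^2$;

(c) at most $\lambda$ items have popularity greater than $p_i/8$.

\noindent For an arbitrary distribution and $p_i\ge8\tau$, writing $\rho=\Phi_i/p_i$,
\[
(Cd)^{-d}\rho\le\mathcal E_i/p_i\le C^d(\rho+\rho^{1-1/d}).
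\]
\end{corollary}
\begin{proof}
All lower bounds come from Theorem~\ref{th:low}, and the first upper bound comes from Proposition~\ref{p:cms}. For $p_i\ge8\tau$, it remains to bound $\Delta_i$ in Theorem~\ref{th:up}. If $i>w$, then $\Delta_i\le\tau\le\Phi_i$. If $i\le w$, then $p_w\le2p_i\kappa$. Condition (a) thus gives $\tau\le2\lambda p_i\kappa$, and (b) gives $S_2\le4\lambda\kappa^2$. In both cases~\eqref{e:star} applies. Condition (c) gives $\Delta_i\le\lambda^{d-1}(1-p_i)w^{-d}$. In general, $\mu\le9\max(1/w,\kappa)$ gives $\Delta_i\le9^{d-1}(\Phi_i+p_i\kappa^{d-1})$, and $\kappa^d\le\rho$.
\end{proof}

\section{Evaluation on Zipf Distributions}\label{s:zipf}
The synthetic experiments in~\cite{ban} use Zipf distributions with exponents $0.8$ and $1$, and $d=5$. The next result covers every positive exponent.

\begin{corollary}[Zipf popularities]\label{cor:zipf}
Let $p_j\propto j^{-\alpha}$ on $[N]$ with $\alpha>0$, let $d\ge4$, and let $p_i\ge8\tau$. Then $\mathcal E_i=\Theta(\Phi_i)$, with constants depending only on $\alpha$ and $d$. If moreover $1/d<\alpha<d$ and $i\le w\le N$, then
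\[
\mathcal E_i=\Theta\big(w^{-d}+p_i\kappa^d\big),\qquad
\kappa=\begin{cases}\Theta\big((i/w)^\alpha\big),&\alpha<1,\\ \Theta\big((i/w)\ln(\e w/i)\big),&\alpha=1,\\ \Theta(i/w),&\alpha>1.\end{cases}
\]
\end{corollary}
\begin{proof}
For $\alpha>1/2$, condition (b) of Corollary~\ref{cor:tight} holds with $\lambda=\max(1,1/(2\alpha-1))$. Let $\alpha\le1/2$. We may assume $i\le w<N$, since otherwise $\Delta_i\le\Phi_i$. Then $\mu\le8^{1/\alpha}i/w$ and $(i/w)^\alpha=p_w/p_i\le2\kappa$. As $d-1\ge\alpha d$, we get $\tau\mu^{d-1}=O(p_i\kappa^d)$. Theorems~\ref{th:up} and~\ref{th:low} give the first claim.

For the second, the estimates of $\kappa$ follow from $w\kappa=i-1+\sum_{i<j\le w}(i/j)^\alpha$. We have $1-p_i=\Theta(1)$. Finally, $\alpha<d$ gives $\Psi_i=O(p_i(i/w)^d)$, and $\alpha d>1$ gives $p_iS_d=O(p_i(i/w)^{\alpha d})$. Both are $O(p_i\kappa^d)$.
\end{proof}

For comparison, $\Gamma_i\ge p_1/w$ for every $i\ge2$. Fix $\alpha>1$ and $i\ge2$, and let $w$ grow. Then~\eqref{e:old} is of order $1/w$ however many rows are used, while $\mathcal E_i=\Theta(w^{-d})$.

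\section{Conclusion and Perspectives}
We have improved the per-item bound of~\cite{ban} by a factor that can reach the order $w^{d-1}$, without strengthening its assumptions. Under any of the conditions of Corollary~\ref{cor:tight}, and for all Zipf distributions when $d\ge4$, only the constant factor in the leading term can still be improved. This optimality concerns the worst pairwise independent family, and a particular family may do better.

Three questions remain open. Our bounds need not match when $\tau/(2d)<p_i<8\tau$. For arbitrary distributions, the last statement of Corollary~\ref{cor:tight} leaves a gap between the exponents $1$ and $1-1/d$. Finally, we have not optimized the factor $C^d$ or the transient term, so~\eqref{e:old} may still be numerically smaller for small sketches or short streams.

\end{document}
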